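# Exact long time simulation of strongly convex mean-field Langevin equations at polynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the solution of a mean-field Langevin (MFL) equation in $\mathbb R^d$ can be sampled exactly at any time $T\in[0,\infty]$. The expected cost does not depend on $T$, and it is polynomial in $d$ and in the normalized size of the coefficients and of the initial condition. We assume a strongly convex confinement, an even convex interaction of arbitrary strength, bounded and Lipschitz Hessians, non-zero additive noise and a bounded initial condition. The algorithm works in the real-number model and accesses the potentials only through their gradients. The result extends to strongly monotone pairwise drifts of the same regularity, whose stationary law need not have a Gibbs form.

The proof starts from a biased particle scheme and writes an exact equation for its error. We use the decay of the variation processes to precondition this equation, and then solve it by a subcritical branching recursion.

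## 1. Introduction

Consider, for $t\ge0$, the mean-field Langevin equation in $\mathbb R^d$
$$X_t=\xi-\int_0^t\big(\nabla U(X_s)+\nabla V*\mu_s(X_s)\big)\,ds+\sigma W_t,\qquad \mu_t=\mathrm{Law}(X_t).\tag{1.1}$$
If $U$ is strongly convex and $V$ is even and convex, then $\mu_t$ converges to the solution of $\mu^*\propto\exp(-2(U+V*\mu^*)/\sigma^2)$. Sampling from $\mu_T$ or $\mu^*$ is harder than for an ordinary SDE, because the drift depends on the law to be sampled.

The usual remedy is to replace $\mu_t$ by the empirical measure of $N$ particles and to discretize time with a step $h$. Each operation leaves a bias. The first is controlled by propagation of chaos [28], which can be made uniform in time [8, 25] and sharp [1, 23]. For the second, Chen, dos Reis, Stockinger and Wilde [11] studied the non-Markovian Euler scheme of Leimkuhler and Matthews (see [24]). In dimension one, for smooth convex potentials and weak interaction, they bound its weak error by $O(he^{-\lambda_0T}+h^{3/2})$ uniformly in $N$. A particle bias $O(1/N)$ comes on top of this. Their proof rests on the exponential decay of the variation processes.

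**Motivation: from higher order to no bias.** Several methods reduce the cost of a given accuracy. They include fast samplers for the particle Gibbs measure [22], removal of the leading $1/N$ term [14], self-interacting dynamics [9, 12] and multilevel Picard iterations [20]. All of them remain approximate. Unbiased estimators of stationary expectations are studied in [3], but they do not provide samples. Ordinary SDEs can be simulated exactly [5, 6, 7] (see also [10]), but these methods need a known drift. We ask whether both biases can be removed from (1.1) at a cost that stays polynomial in the dimension and bounded in time.

**The result for the MFL class.** Let $\sigma>0$ and $|\xi|\le r_0$. Suppose that $\nabla^2U\ge\lambda I$ with $\lambda>0$, that $V$ is even and convex, and that both Hessians are bounded by $H_2$ and are $H_3$-Lipschitz. These constants are given to the algorithm. Put
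$$\kappa=2\max\Big\{\frac{H_2}{\lambda},\ \frac{\sigma H_3}{\lambda^{3/2}},\ \frac{|\nabla U(0)|}{\sigma\sqrt\lambda},\ \frac{r_0\sqrt\lambda}{\sigma}\Big\}.\tag{1.2}$$
Theorem 3.2 gives, in the real-number model, an algorithm whose output has law exactly $\mu_T$, with
$$\text{expected cost}\ \le\ (d+\kappa)^c\qquad\text{for every }T\in[0,\infty].$$
Here $c$ is an absolute constant and $\mu_\infty=\mu^*$. Sampling a trajectory jointly at $n$ arbitrary times costs at most $n(d+\kappa)^c$. The interaction need not be small, and the proof does not use the gradient structure. We know of no earlier exact sampler for (1.1) whose cost is polynomial in $d$ and $\kappa$ and bounded in $T$.

**Methodology, contributions and existing literature.** We run a particle scheme of modest accuracy $\delta$, which we call the pilot. We use it only through the *law* of its output. That law defines a deterministic drift which is provably within $\delta$ of the true drift and which can be estimated without bias. The difference $u$ between the two drifts solves an exact equation
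$$u=q+Lu+R,$$
where $q$ depends only on the pilot, $L$ is linear, and $R$ is of order $\delta^2$. There are three technical challenges.

(i) *The linear term is not small.* Summing its Neumann series term by term costs an amount exponential in the horizon. We bound the resolvent of $L$ by the symmetrization argument used in [11] for the first variation process. We then precondition with the *mean* of a randomized Nyström approximation of that resolvent.

(ii) *Small means must become small random variables.* For this we use Bernoulli factories [19, 21]. We obtain a procedure for $u$ that calls itself fewer than once on average, uniformly in time. The use of branching for nonlinear equations goes back to [26] (see also [17]), and Monte Carlo correction of an approximate solution goes back to [16].

(iii) *Following a path up to time $T$ costs order $T$.* We simulate only a final time window, and repair the resulting error by an expensive step that is very rarely needed. Rare expensive corrections were used for finite Markov chains in [15]. Our residual is a mixture of excursions, in the spirit of [2, 18].

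We also need exact short steps for a linear SDE with a noisy drift. These combine the probabilistic parametrix [4] with Gaussian rejection. Exact short steps by Gaussian rejection appear in [6]. We give a full proof because we need polynomial constants and unbounded drifts.

**Gaps and pathways for further study.** The exponent $c$ is large and we have not tracked it, so the theorem is a statement about complexity and does not yet give a practical method. We do not treat non-convex potentials, unbounded initial conditions, kinetic equations, common noise or finite-precision arithmetic.

**Paper organization.** Section 2 sets out the framework and preliminary results, most of which are proved in the appendix. Section 3 gives the error equation and the main theorem. Section 4 treats the variation processes, and Section 5 the resolvent of $L$. Section 6 removes the error of the pilot. Section 7 removes the dependence on $T$ and completes the proof.

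## 2. Framework and numerical scheme

### 2.1 Notation and model of computation

We write $|\cdot|$ for the Euclidean and operator norms, $|g|_\infty$ for the sup-norm, $\|\cdot\|_p$ for the $L^p(\Omega)$-norm and $\mathcal W_p$ for the Wasserstein distance. We put $m(g)=\int g\,dm$ and $w(x)=1+|x|$.

Each of the following has unit cost:

- an arithmetic operation or comparison on real numbers, an integer part, an exponential or a logarithm;
- a draw of a uniform variable, a standard normal variable or a copy of $\xi$;
- an evaluation of the kernel $b$ below.

*Work* means expected cost. Every run of a procedure uses fresh randomness.

### 2.2 Theoretical framework and preliminary results

We study the McKean–Vlasov equation
$$dX_t=\beta(t,X_t)\,dt+dW_t,\qquad \beta(t,x)=\int b(x,y)\,\mu_t(dy),\qquad X_0=\xi .\tag{2.1}$$

**Assumption H.1.** The map $b:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is $C^1$, and the following hold for a known $\kappa\ge1$.

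1. The partial Jacobians $\nabla_1b,\nabla_2b$ are bounded by $\kappa$ and are $\kappa$-Lipschitz in each variable.
2. For all $x,y,x',y'$,
$$(x-x')\cdot\big(b(x,y)-b(x',y')\big)+(y-y')\cdot\big(b(y,x)-b(y',x')\big)\le-|x-x'|^2-|y-y'|^2 .$$
3. $|b(0,0)|\le\kappa$, and $|\xi|\le\kappa$ almost surely.

Taking $y=y'$ in (2) gives $z\cdot\nabla_1b\,z\le-|z|^2$.

For (1.1), the rescaled process $\frac{\sqrt\lambda}{\sigma}X_{t/\lambda}$ solves (2.1) with
$$b(x,y)=-\frac1{\sigma\sqrt\lambda}\Big(\nabla U\big(\tfrac{\sigma x}{\sqrt\lambda}\big)+\nabla V\big(\tfrac{\sigma (x-y)}{\sqrt\lambda}\big)\Big).$$
Since $\nabla V$ is odd and monotone, H.1 holds with $\kappa$ as in (1.2).

**Constants.** Let $S=d+\kappa$. The letter $K$ denotes a quantity $S^c$, where the absolute exponent $c$ may change from line to line. For a parameter $\delta\in(0,1)$, the symbol $K_\delta$ likewise denotes $(S/\delta)^c$. *The constants $K$ do not depend on $\delta$*, which is fixed only in Section 6. Neither $K$ nor $K_\delta$ depends on time or position.

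**Proposition 2.1.** *Under H.1, equation (2.1) has a unique solution, and $\mathbb E|X_t|^2\le S^2$. Solutions with square integrable initial laws satisfy $\mathcal W_2(\mu_t,\mu'_t)\le e^{-t}\mathcal W_2(\mu_0,\mu_0')$. There is a unique stationary law $\mu^*$ with finite second moment, and that moment is at most $S^2$.*

*Proof.* See Appendix A.1. ∎

From now on H.1 is in force. We treat two cases together: the solution started from $\xi$ at time $t_0=0$, and the stationary solution $\mu_t\equiv\mu^*$, for which we put $t_0=-\infty$.

A drift is *admissible* if $a(t,x)=\int b(x,y)\nu_t(dy)$ for a measurable family of laws with $\int|y|\,\nu_t(dy)\le2S$. In particular $\beta$ is admissible. For the linear SDE $dX=a(t,X)dt+dW$, we write $X^a_{s,t}(x)$ for the flow, $J^a_{s,t}(x)$ for its Jacobian (the first variation process), and $P^a_{s,t}$ for the transition kernel.

A *start* is a finite time $s_0\ge t_0$ together with a law on $\{|x|\le\kappa\}$ that can be drawn at unit cost. When $t_0=-\infty$ we also allow $s_0=-\infty$. Given a start, $m^a_t$ is the law at time $t$ of the linear SDE. For $s_0=-\infty$ this means $\lim_{s\to-\infty}P^a_{s,t}(0,\cdot)$. The *original start* is $(0,\mathrm{Law}(\xi))$ or $-\infty$, according to the case, and for it $m^\beta_t=\mu_t$. Finally, $\gamma_t=m^o_t$, where $o(x)=-x$ is the Ornstein–Uhlenbeck drift.

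**Lemma 2.2.** *Let $a$ be admissible, let $g$ be bounded and measurable, and let $s<t$.*

1. *$|J^a_{s,t}|\le e^{-(t-s)}$, and $\|X^a_{s,t}(x)\|_p\le e^{-(t-s)}|x|+K$ for each fixed $p$.*
2. *$|\nabla P^a_{s,t}g|\le2(t-s)^{-1/2}e^{-(t-s)/2}|g|_\infty$.*
3. *If $a'$ is uniformly Lipschitz in space and $a'(\cdot,0)$ is bounded, then*
$$P^a_{s,t}g=P^{a'}_{s,t}g+\int_s^tP^{a'}_{s,r}\big((a-a')(r,\cdot)\cdot\nabla P^a_{r,t}g\big)\,dr.\tag{2.2}$$
*If $a'$ is admissible or $a'=o$, then for every start*
$$m^a_t(g)=m^{a'}_t(g)+\int_{s_0}^tm^{a'}_r\big((a-a')(r,\cdot)\cdot\nabla P^a_{r,t}g\big)\,dr.\tag{2.3}$$
*Both identities also hold for $g\in C^1$ with bounded gradient.*

*Proof.* See Appendix A.1. ∎

### 2.3 Estimators, samplers and coins

**Definition 2.3.** An *estimator of size $M$* for a number, vector or matrix $v$ is a procedure returning $\hat v$ with $\mathbb E\hat v=v$ and $|\hat v|\le M$ almost surely. A *sampler of size $M$* for a signed or vector measure $m$ is a procedure returning a pair $(\omega,Y)$ with $|\omega|\le M$ almost surely and $\mathbb E[\omega g(Y)]=m(g)$ for all bounded measurable $g$.

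Sizes add under sums. They multiply under independent products and under composition. Suppose that the terms of a series or integral have sizes $M_\theta$. Drawing $\theta$ proportionally to $M_\theta$ and reweighting then gives size $\int M_\theta\,d\theta$. The laws of $\theta$ used below are uniform, geometric, Gamma or Dirichlet, with shape parameters $\frac12$ or $1$, so they are easy to draw.

Every sampler below satisfies
$$\mathbb E\,w(Y)\le K\,w(x),\tag{2.4}$$
where $x$ is its starting point, or $0$ if it has none. This is immediate from the constructions and Lemma 2.2(1), except in Lemma 4.2, where we check it. By (2.4), a sampler may be followed by a procedure whose work is proportional to $w(Y)$.

We use the following theorem of Huber [19]. Given $C>1$, $\varepsilon\in(0,1)$ and a coin of unknown probability $p$ with $Cp\le1-\varepsilon$, one can flip a $Cp$-coin using at most $9.5\,C/\varepsilon$ flips on average. The algorithm performs a bounded number of operations per flip.

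**Lemma 2.4 (Range reduction).** *Let $\eta>0$ be known.*

1. *From an estimator of size $M\ge1$ for $p\in[\eta,1-\eta]$, one can flip a $p$-coin with at most $400(M/\eta)^2$ runs on average.*
2. *Let $v\in\mathbb R^d$ or $v\in\mathbb R^{d\times d}$ satisfy $|v|\le\eta$. From an estimator of size $M\ge\eta$, one can produce an estimator of $v$ with independent entries in $\{\pm2\eta\}$, with at most $K(M/\eta)^2$ runs on average.*

*Proof.* (1) One run gives a coin of probability $(M+p)/2M$. Multiply this probability by $2M/(M+1)$, with $\varepsilon=\eta/(M+1)$. The complementary coin has probability $(1-p)/(M+1)$. Multiply that by $M+1$, with $\varepsilon=\eta$, and take the complement again. Each multiplication uses at most $19M/\eta$ flips on average.

(2) Apply (1) to $\frac12+\frac{v_i}{4\eta}\in[\frac14,\frac34]$ for each entry $v_i$. ∎

The number of runs is a stopping time, so by Wald's identity expected costs multiply.

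We can also estimate the Jacobians of $b$ from values of $b$. Let $F_j$ be the forward difference approximation of $\nabla_ib(x,y)$ with step $2^{-j}/(16\kappa d)$, so that $|F_j-\nabla_ib|\le2^{-j}/32$. As in [27], draw $j\ge0$ with probability $2^{-j-1}$, and return $\widehat{\nabla_ib}=F_0+2^{j+1}(F_{j+1}-F_j)$. The work is at most $K$, and
$$\mathbb E\,\widehat{\nabla_ib}=\nabla_ib,\qquad|\widehat{\nabla_ib}-\nabla_ib|\le\tfrac14 .\tag{2.5}$$

### 2.4 The pilot scheme and exact short steps

**Proposition 2.5.** *For $\delta\in(0,1)$ there is a measurable family of laws $(\nu_t)$ with $\mathcal W_1(\nu_t,\mu_t)\le\delta/\kappa$ for all $t$. Each $\nu_t$ is supported in a ball of radius $K_\delta$ and can be drawn with work $K_\delta$.*

*Proof.* See Appendix A.2, where $\nu_t$ is the law of one truncated particle of an Euler particle scheme. ∎

Define the *pilot drift* and its error by
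$$\bar\beta(t,x)=\int b(x,y)\,\nu_t(dy),\qquad u=\beta-\bar\beta .$$
The drift $\bar\beta$ is admissible. We write $\bar X,\bar J,\bar P$ for its flow, Jacobian and kernel, and $\bar\mu_t=m_t^{\bar\beta}$ for the original start. We write $P=P^\beta$. The Lipschitz bound on $b$ and a synchronous coupling give
$$|u|\le\delta,\qquad\mathcal W_1(\bar\mu_t,\mu_t)\le\delta,\qquad\mathcal W_1(\bar\mu_t,\nu_t)\le2\delta.\tag{2.6}$$

An *oracle* for an admissible drift $a$ returns, given $(t,x)$, a vector with mean $a(t,x)$ lying within distance $5S^3$ of $b(x,0)$.

The pilot has an oracle with work $K_\delta$. Indeed, for $Y\sim\nu_t$ the vector $b(x,Y)-b(x,0)$ is bounded by $K_\delta$, and its mean has norm at most $2\kappa S$. Lemma 2.4(2) reduces its size to $4S^3$.

**Proposition 2.6.** *There is $h_0=1/K\le1/(200\kappa^2)$ with the following property. Let $a$ be admissible with an oracle, let $0<\ell=t-s\le h_0$, and let $x\in\mathbb R^d$. Each task below takes at most $K$ oracle calls on average, and further work $Kw(x)$.*

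1. *Draw from $P^a_{s,t}(x,\cdot)$, or from the tilted law $w(y)P^a_{s,t}(x,dy)/P^a_{s,t}w(x)$.*
2. *Run an estimator of size $K$ for $P^a_{s,t}w(x)/w(x)$. This ratio lies in $[1/K,K]$.*
3. *Run a sampler of size $K\ell^{-1/2}$ for $g\mapsto\nabla P^a_{s,t}g(x)$.*
4. *Given $y$, run an estimator of size $4\ell^{-d/2}$ for $p^a_{s,t}(x,y)$, a jointly measurable version of the transition density. For almost every $y$, this density is at least $\exp(-K(w(x)+|y|)^2/\ell)$.*

*Proof.* See Appendix A.3. ∎

## 3. The exact error expansion

For $t>s$, define the matrix kernel
$$L(t,x;s,y)=\nabla_y\,\mathbb E\,b\big(x,\bar X_{s,t}(y)\big)=\mathbb E\big[\nabla_2b(x,\bar X_{s,t}(y))\,\bar J_{s,t}(y)\big].$$
It satisfies $|L|\le\kappa e^{-(t-s)}$. It measures how a push given to a particle at $(s,y)$ changes the drift at $(t,x)$.

All kernels in this paper vanish for $t\le s$. They act on bounded vector fields by
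$$(Lv)(t,x)=\int_{t_0}^t\!\int L(t,x;s,y)\,v(s,y)\,\bar\mu_s(dy)\,ds,$$
and they are composed by integrating against the same measure.

**Lemma 3.1 (Error expansion).** *We have $u=q+Lu+R$, where*
$$q(t,x)=\int b(x,y)\,(\bar\mu_t-\nu_t)(dy),\qquad R(t,x)=\int_{t_0}^t\!\int L(t,x;s,y)\,u(s,y)\,(\mu_s-\bar\mu_s)(dy)\,ds .$$
*Moreover $|q|\le2\kappa\delta$.*

*Proof.* Apply (2.3) componentwise with $a=\bar\beta$, $a'=\beta$ and $g=b(x,\cdot)$. This gives
$$\beta(t,x)=\bar\mu_t(b(x,\cdot))+\int_{t_0}^t\mu_s\big(L(t,x;s,\cdot)u(s,\cdot)\big)\,ds .$$
Subtract $\bar\beta(t,x)$. The bound on $q$ follows from (2.6). ∎

We can now state the main result.

**Theorem 3.2.** *There are an absolute constant $c$ and an algorithm, in the model of Section 2.1, with the following property. Let H.1 hold. Let $X$ be either the solution of (2.1) started from $\xi$ or the stationary solution. For any times $0\le t_1<\dots<t_n$, the algorithm halts almost surely and returns a vector with exactly the law of $(X_{t_1},\dots,X_{t_n})$. Its expected cost is at most*
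$$n\,(d+\kappa)^c,$$
*whatever the times. In particular, an exact sample from $\mu_T$, for any $T\geq 0$, or from $\mu^*$ has expected cost at most $(d+\kappa)^c$.*

The proof is completed in Section 7. Independent runs give independent samples. Hence, for any $g\in L^2(\mu_T)$ that can be evaluated at unit cost, $\mu_T(g)$ can be estimated without bias and with mean square error $\varepsilon^2$ at cost $K(1+\mathrm{Var}_{\mu_T}(g)/\varepsilon^2)$, uniformly in $T\le\infty$.

## 4. Analysis of variation processes

### 4.1 The first variation process

We need an estimator of $\bar J$ that decays almost surely.

**Lemma 4.1.** *With work $K_\delta(1+t-s)w(y)$, one can draw a pair $(\hat J,Y)$ such that*
$$Y\sim\bar P_{s,t}(y,\cdot),\qquad|\hat J|\le e^{-(t-s)/2},\qquad\mathbb E[\hat Jg(Y)]=\mathbb E[\bar J_{s,t}(y)\,g(\bar X_{s,t}(y))]$$
*for all bounded measurable $g$. With the same work, $L(t,x;s,y)$ has an estimator of size $2\kappa e^{-(t-s)/2}$.*

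*Proof.* We estimate $\nabla\bar\beta(r,z)$ by $\widehat{\nabla_1b}(z,Y')$ with $Y'\sim\nu_r$. Let $\hat A_r$ denote an independent run of this estimator at $z=\bar X_{s,r}(y)$. By (2.5), $|\hat A_r|\le2\kappa$ and $v\cdot\hat A_rv\le-\frac34|v|^2$ for all $v$.

Cut $[s,t]$ into $\lceil(t-s)/h_0\rceil$ intervals of equal length $\ell\le h_0$. On each interval, draw a uniform time $r$, an integer $n\ge2$ with probability $2^{1-n}$, and ordered uniform times $r_1<\dots<r_n$. Form
$$I+\ell\hat A_r+2^{n-1}\frac{\ell^n}{n!}\hat A_{r_n}\cdots\hat A_{r_1}.$$
Given the path, the mean of this matrix is the Peano–Baker series for the Jacobian over the interval. Its norm is at most
$$\big(1-\tfrac32\ell+4\kappa^2\ell^2\big)^{1/2}+4\kappa^2\ell^2\le1-\tfrac34\ell+6\kappa^2\ell^2\le e^{-\ell/2}.$$

Let $\hat J$ be the time-ordered product of these matrices, and let $Y$ be the endpoint of the path. The path is needed only at the times drawn and at the ends of the intervals, where Proposition 2.6(1) produces it exactly. The work bound follows from Lemma 2.2(1). For $L$, return $\widehat{\nabla_2b}(x,Y)\hat J$. ∎

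### 4.2 Gradients of the semigroups

A *$u$-coin* is a procedure that, given $(t,x)$, returns a vector with independent entries in $\{\pm2\delta\}$ and mean $u(t,x)$. We construct one in Section 6. Until then we count the calls to it separately from the other work. The sum of a $u$-coin and the pilot's oracle is an oracle for $\beta$.

Put $\phi(r)=r^{-1/2}e^{-r/4}$.

**Lemma 4.2.** *Let $\delta\le1/K$. The map $g\mapsto\nabla\bar P_{s,t}g(x)$ has a sampler of size $K\phi(t-s)$ and work $K_\delta(1+t-s)w(x)$. Given a $u$-coin, the same holds for $g\mapsto\nabla P_{s,t}g(x)$, with at most one call on average.*

*Proof.* Let $\ell=t-s$. For $\ell\le h_0$, use Proposition 2.6(3). Otherwise write
$$\nabla\bar P_{s,t}g(x)=\mathbb E\big[\bar J_{s,t-h_0}(x)^{\top}\,\nabla\bar P_{t-h_0,t}g(\bar X_{s,t-h_0}(x))\big],$$
and compose Lemma 4.1 with Proposition 2.6(3). In both cases the size is at most $K\ell^{-1/2}e^{-\ell/3}$.

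Now differentiate (2.2) with $a=\beta$ and $a'=\bar\beta$, and iterate. Writing $u_r=u(r,\cdot)$, we get
$$\nabla P_{s,t}g=\sum_{n\ge0}\int_{s<r_1<\dots<r_n<t}\nabla\bar P_{s,r_1}\Big(u_{r_1}\cdot\nabla\bar P_{r_1,r_2}\big(\cdots u_{r_n}\cdot\nabla\bar P_{r_n,t}g\big)\Big)\,dr .$$
The $n$-th term composes $n+1$ samplers and makes $n$ calls. Its size is at most
$$K(K\delta)^ne^{-\ell/3}\,\frac{\pi^{(n+1)/2}\,\ell^{(n-1)/2}}{\Gamma(\frac{n+1}2)}\le K(K\delta)^n\phi(\ell).$$
Here we used $\ell^{n/2}e^{-\ell/12}\le12^{n/2}\Gamma(\frac n2+1)$ and $\Gamma(\frac n2+1)\le\sqrt{n+1}\,\Gamma(\frac{n+1}2)$. By Lemma 2.2(2), the remainder of the iteration obeys the same bound, which justifies the series.

Draw $n$ with probability proportional to $(K\delta)^n$. By (2.4), after $j$ samplers the mean of $w$ is at most $K^jw(x)$. If $\delta\le1/K$ with a large enough exponent, the resulting geometric series converge. They give the work bound, the bound on the calls, and (2.4). ∎

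### 4.3 Time marginals

Drawing from $m^a_t$ directly takes time proportional to $t-s_0$. Signed samplers avoid this cost.

**Lemma 4.3.** *Let $\delta\le1/K$ and fix a start.*

1. *The measures $w\gamma_t$ and $m^{\bar\beta}_t$ have samplers of size $K$ and work $K_\delta$. The vector $q(t,x)$ has an estimator of size $K\delta$ and work $K_\delta$.*
2. *Given a $u$-coin, $m_t^\beta-m_t^{\bar\beta}$ has a sampler of size $K\delta$ and work $K_\delta$.*
3. *Given a $u$-coin and a finite $s$ with $s_0\le s\le t-1$, the measure $m^\beta_t-P_{s,t}(0,\cdot)$ has a sampler of size $Ke^{-(t-s)/4}$ and work $K_\delta(1+t-s)$.*

*In (2) and (3), at most two calls are made on average.*

*Proof.* (1) The measure $\gamma_t$ is the law of $x_0+\varsigma Z$, where $|x_0|\le\kappa$, $\varsigma\le1$ and $Z$ is an independent standard normal vector. Draw $Z$ with covariance $(1-\frac1{2d})^{-1}I$ instead. The likelihood ratio is at most $2e^{-|Z|^2/4d}$, so its product with $w(x_0+\varsigma Z)$ is at most $K$. This samples $w\gamma_t$.

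Next use (2.3) with $a=\bar\beta$ and $a'=o$. The oracle gives an estimator of size $K$ for $(\bar\beta-o)/w$. We compose the sampler of $w\gamma_r$ with Lemma 4.2. Since $\int_0^\infty(1+r)\phi(r)\,dr<\infty$, this samples $m_t^{\bar\beta}$ with size $K$ and work $K_\delta$.

For $q$, use the same identity for the original start, with $g=b(x,\cdot)-b(x,0)$. Here $|g|\le\kappa w$ and $\nabla\bar P_{r,t}g=L(t,x;r,\cdot)$. Lemma 4.1 therefore gives an estimator of size $K$ for $\bar\mu_t(g)$. The oracle gives one for $\nu_t(g)$. Their difference estimates $q$. As $|q|\le2\kappa\delta$, Lemma 2.4(2) reduces the size to $K\delta$.

(2) Use (2.3) with $a=\beta$ and $a'=\bar\beta$. Compose the sampler from (1), one call to the $u$-coin, and Lemma 4.2.

(3) Apply (2.3) at time $s$ to the function $P_{s,t}g$, with $a=\beta$ and $a'=o$. This gives
$$m^\beta_t(g)-P_{s,t}g(0)=\int_0^1\!\!\int x\cdot\nabla P_{s,t}g(\theta x)\,\gamma_s(dx)\,d\theta+\int_{s_0}^s\gamma_r\big((\beta-o)(r,\cdot)\cdot\nabla P_{r,t}g\big)\,dr .$$
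Conclude as before, using $\phi(t-r)\le e^{-(t-s)/4}e^{-(s-r)/4}$ for $r\le s$. ∎

## 5. Decay estimates for the resolvent

Let $G=\sum_{n\ge1}L^n$. The series converges because $|L^n(t,x;s,y)|\le\kappa^n(t-s)^{n-1}/(n-1)!$. It satisfies
$$G=L+LG=L+GL.\tag{5.1}$$
This termwise bound grows exponentially in $t-s$, but the sum decays.

**Lemma 5.1.** *If $\delta\le1/(4\kappa)$, then $|G(t,x;s,y)|\le3\kappa^2e^{-(t-s)/2}$.*

*Proof.* Fix $(s,y)$ and a unit vector $\mathbf e$. Put $f=L(\cdot\,;s,y)\mathbf e$ and $v=G(\cdot\,;s,y)\mathbf e$, so that $v=f+Lv$. Let $(\bar X_t)_{t\ge s}$ be the pilot diffusion with marginals $\bar\mu_t$, and set
$$Z_t=\int_s^t\bar J_{r,t}(\bar X_r)\,v(r,\bar X_r)\,dr .$$
By the Markov property, $(Lv)(t,x)=\mathbb E[\nabla_2b(x,\bar X_t)Z_t]$. Let $(\bar X',Z')$ be an independent copy, with expectation $\mathbb E'$. Then
$$\dot Z_t=\nabla\bar\beta(t,\bar X_t)Z_t+\mathbb E'\big[\nabla_2b(\bar X_t,\bar X'_t)Z'_t\big]+f(t,\bar X_t).$$

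By H.1(1) and (2.6), $\nabla\bar\beta(t,x)$ differs from $\mathbb E'\nabla_1b(x,\bar X_t')$ by at most $2\kappa\delta\le\frac12$. Differentiating H.1(2) and exchanging the two copies gives
$$\mathbb E\,\mathbb E'\Big[Z_t\cdot\big(\nabla_1b(\bar X_t,\bar X'_t)Z_t+\nabla_2b(\bar X_t,\bar X'_t)Z'_t\big)\Big]\le-\mathbb E|Z_t|^2 .$$
Hence
$$\tfrac12\tfrac d{dt}\|Z_t\|_2^2\le-\tfrac12\|Z_t\|_2^2+\kappa e^{-(t-s)}\|Z_t\|_2 .$$
Since $Z_s=0$, we obtain $\|Z_t\|_2\le2\kappa e^{-(t-s)/2}$. Finally, $|v(t,x)|\le|f(t,x)|+\kappa\|Z_t\|_2$. ∎

Next we construct a deterministic kernel close to $G$ that has a cheap estimator.

**Lemma 5.2.** *Let $\delta\le1/K$. There is a kernel $\bar G$ with $|G-\bar G|\le\delta e^{-(t-s)/4}$ that has an estimator of size $Ke^{-(t-s)/2}$ and work $K_\delta w(y)$.*

*Proof.* We describe a procedure, and *define* $\bar G$ to be its mean. Let $\ell=t-s$ and $\tau=4\log(3\kappa^2/\delta)$. If $\ell>\tau$, return $0$. This is accurate enough by Lemma 5.1. If $\ell\le\tau$, it suffices to reach a mean error of at most $\delta e^{-\tau/4}=\delta^2/(3\kappa^2)$.

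*Part 1: The procedure.* Suppose for now that we can draw independent nodes $\zeta_1,\dots,\zeta_M$ from the law $\ell^{-1}\mathbf 1_{[s,t]}(r)\,dr\,\bar\mu_r(dz)$. Put $\zeta_0=(t,x)$, $\zeta_*=(s,y)$ and $G_{ij}=G(\zeta_i;\zeta_j)$. Let $\hat L_{ij}$ be the average of $M$ runs of the estimator of $L(\zeta_i;\zeta_j)$. Solve
$$g_i=\hat L_{i*}+\frac\ell M\sum_{k=1}^M\hat L_{ik}\,g_k,\qquad 0\le i\le M .$$
This system is triangular when the nodes are ordered by time. Return $g_0$, with each entry clipped to $[-3\kappa^2e^{-\ell/2},3\kappa^2e^{-\ell/2}]$. The output has the required size. By Lemma 5.1, clipping does not increase the Frobenius distance to $G_{0*}$.

*Part 2: Its error.* Put
$$E_{ij}=G_{ij}-\hat L_{ij}-\frac\ell M\sum_{k=1}^M\hat L_{ik}G_{kj}.$$
Given $\zeta_i$ and $\zeta_j$, the summands with $k\ne i,j$ are independent and bounded by $K$, with mean $\ell^{-1}(LG)(\zeta_i;\zeta_j)$. The summands with $k\in\{i,j\}$ vanish. By (5.1), $\mathbb E|E_{ij}|^2\le K_\delta/M$.

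Let $\mathbf L,\mathbf G,\mathbf E$ be the block matrices with blocks $\frac\ell M\hat L_{ij}$, $\frac\ell MG_{ij}$ and $\frac\ell ME_{ij}$, for $1\le i,j\le M$. Bounding operator norms by Frobenius norms, we have
$$(I-\mathbf L)(I+\mathbf G)=I+\mathbf E,\qquad|\mathbf G|\le K_\delta,\qquad\mathbb E|\mathbf E|^2\le K_\delta/M .$$
So, outside an event of probability $K_\delta/M$, we have $|\mathbf E|\le\frac12$ and therefore $|(I-\mathbf L)^{-1}|\le K_\delta$.

The errors $e_i=G_{i*}-g_i$ solve $e_i=E_{i*}+\frac\ell M\sum_k\hat L_{ik}e_k$. Outside the same event,
$$|e_0|\le|E_{0*}|+K_\delta\Big(\frac1M\sum_{k=1}^M|E_{k*}|^2\Big)^{1/2}.$$
The clipped output therefore has mean error at most $K_\delta/\sqrt M$. For a suitable $M\le K_\delta$, this is at most half of the allowed error.

*Part 3: The nodes.* In place of a draw from $\bar\mu_r$, run the pilot diffusion exactly from the point $0$ at time $r-\tau'$. If $r-\tau'\le t_0$, run it from the original start. For $\tau'\ge1$, Lemma 2.2 bounds the total variation error by $Ke^{-\tau'/2}$ per node. The output is bounded by $K$, so its mean changes by at most $MKe^{-\tau'/2}$. For a suitable $\tau'\le K_\delta$, this is at most the other half of the allowed error. The total work is $K_\delta w(y)$. ∎

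**Lemma 5.3.** *Let $\delta\le1/K$ and $D=L-\bar G+\bar GL$. Then $D(t,x;s,y)$ has an estimator of size $K\delta e^{-(t-s)/4}$ and work $K_\delta(1+t-s)w(y)$.*

*Proof.* We estimate $\bar GL$ by drawing a uniform time $r\in[s,t]$ and using the sampler of $\bar\mu_r$ from Lemma 4.3(1). With Lemmas 4.1 and 5.2, this gives an estimator for $D$ of size
$$K(1+t-s)e^{-(t-s)/2}\le Ke^{-(t-s)/4}.$$
By (5.1), $D=(G-\bar G)-(G-\bar G)L$. Hence $|D|\le3\kappa\delta e^{-(t-s)/4}$. The ratio of the two bounds is at most $K_\delta$, whatever $t-s$ is. Apply Lemma 2.4(2). ∎

## 6. Analysis of the error expansion

**Proposition 6.1.** *For a suitable $\delta=1/K$, there is a $u$-coin with work $K$, uniformly in $(t,x)$. Consequently, the true drift $\beta$ has an oracle with work $K$.*

*Proof.* *Part 1: A coin built from few coins.* We have $(I+\bar G)(I-L)=I-D$. Lemma 3.1 therefore gives
$$u=(q+\bar Gq)+(Du+R+\bar GR).\tag{6.1}$$
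Suppose that an ideal $u$-coin is available. We estimate each operator in (6.1) by drawing $t-s$ from an exponential law and running a sampler at time $s$.

- By Lemmas 4.3(1) and 5.2, the first bracket has an estimator of size $K\delta$ that makes no calls.
- By Lemmas 4.3(1) and 5.3, $Du$ has an estimator of size $K\delta^2$ that makes at most one call.
- By Lemmas 4.1 and 4.3(2), $R$ has an estimator of size $K\delta^2$ that makes at most three calls on average. The same then holds for $\bar GR$.

In each case the remaining work is $K_\delta$. It does not depend on $x$, which enters only as the first argument of $b$.

Now evaluate the second bracket only with probability $\delta$, and multiply it by $1/\delta$ when it is evaluated. This gives an estimator of $u(t,x)$ of size $K\delta$ with at most $7\delta$ calls on average. Since $|u|\le\delta$, Lemma 2.4(2) turns it into a $u$-coin using $K$ runs on average.

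We have obtained a procedure $\mathcal A$ that produces a $u$-coin from at most $K\delta$ calls to an ideal one, on average. The constant $K$ does not depend on $\delta$. We now fix $\delta=1/K$ so small that the mean number of calls is at most $\frac12$ and all earlier smallness conditions hold. From here on, $K_\delta$ is of the form $K$.

*Part 2: The recursion.* Let $\mathcal A$ answer its calls by running itself. To analyse this recursion, truncate it by answering all calls at depth $n$ with the ideal coin.

The output law of a $u$-coin is determined by $u(t,x)$. By downward induction on the depth, every call in the truncated recursion halts, and its answer has the ideal law conditionally on the past. Thus each call at depth less than $n$ makes at most $\frac12$ direct calls on average and has own work at most $K$. The mean number of calls at depth $j\le n$ is therefore at most $2^{-j}$.

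The full recursion coincides with the truncated one unless a call at depth $n$ occurs. That event has probability at most $2^{-n}$. Letting $n\to\infty$, we see that the full recursion halts almost surely and has the ideal output law. By monotone convergence, its work is at most $2K$. ∎

Together with Proposition 2.6, this already simulates $X$ exactly on $[0,T]$ with work $K(1+T)$.

## 7. Sampling at a cost independent of the horizon

Fix a start, write $m_t=m^\beta_t$, and fix a finite time $T\geq s_0$. For $h\in[h_0/2,h_0]$, put $T_k=T-kh$.

By Lemma 2.2(1), there is a centred ball $\mathcal C$ of radius $K$ that contains $\{|x|\le\kappa\}$, satisfies $m_t(\mathcal C)\ge\frac12$ for all $t$, and satisfies
$$P_{s,s+h}(w^2)(x)\le(1-h/2)^2\,w(x)^2\qquad\text{for }x\notin\mathcal C.\tag{7.1}$$
For the linear SDE with drift $\beta$, let
$$Q_k(x,\cdot)=\mathbb P\big(X_{T_{k-1}},\dots,X_{T_0}\notin\mathcal C,\ X_T\in\cdot\ \big|\ X_{T_k}=x\big),\qquad Q_0(x,\cdot)=\delta_x .$$
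The mass of $Q_k$ is exponentially small in $k$. The next lemma simulates it with an exponential amplification. To *simulate* a sub-probability measure means to return a point distributed according to it, and to report failure with the missing probability.

**Lemma 7.1.** *Let $\varrho=1+h/4$. There is a known $K_1\le K$ such that, for $x\in\mathcal C$, the measure $\varrho^kQ_k(x,\cdot)/K_1$ can be simulated with work $K(1+k)$.*

*Proof.* For a step $[s,s+h]$ from a point $z$, let $\lambda_s(z)=P_{s,s+h}w(z)/w(z)$. By Proposition 2.6(2), $\lambda_s(z)\in[1/K_0,K_0]$ for a known $K_0\le K$. By (7.1), $\varrho\lambda_s(z)\le1-h/4$ for $z\notin\mathcal C$. Put $K_1=2\varrho K_0$.

For $k=0$, accept $x$ with probability $1/K_1$. For $k\ge1$, start at $x_0=x$ and make $k$ steps. Survive the first step with probability $\lambda_s(x_0)/(2K_0)$, and a later step from $x_j$ with probability $\varrho\lambda_s(x_j)$. These coins are supplied by Lemma 2.4(1). On survival, move by the tilted law of Proposition 2.6(1), and fail if the new point lies in $\mathcal C$. At the end, accept $x_k$ with probability $w(x_0)/w(x_k)\le1$.

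The factors $w(x_{j+1})/w(x_j)$ telescope. The accepted point therefore has the measure $\varrho^{k-1}Q_k(x,\cdot)/(2K_0)$, as required. The same computation and (7.1) give
$$\mathbb E[w(x_j);\text{ no failure so far}]\le K\varrho^j(1-h/2)^{2(j-1)}\le K .$$
So each step has work at most $K$. ∎

**Proposition 7.2.** *For every start and every finite $T\ge s_0$, one can draw exactly from $m_T$ with work $K$.*

*Proof.* We choose an integer $n\le K$ below. If $T-s_0\le2(n+1)h_0$, we simulate directly from the start. Otherwise choose $h\in[h_0/2,h_0]$ such that $k_0=(T-s_0)/h$ is an integer, so that $k_0>2n$. If $s_0=-\infty$, take $h=h_0$ and $k_0=\infty$. Put
$$\tilde m_t=P_{T_{2n},t}(0,\cdot),\qquad\vartheta=e^{-nh/8}.$$

*Part 1: Densities on $\mathcal C$.* For $k<k_0$, the law $m_{T_k}$ has the density
$$m_{T_k}(y)=m_{T_{k+1}}\big(p^\beta_{T_{k+1},T_k}(\cdot,y)\big).$$
For $k\le n$, the same formula holds for $\tilde m$. Suppose that $(n-1)h\ge1$. By Proposition 2.6(4), Lemma 4.3 and the bound $m_t(\mathcal C)\ge\frac12$, there is a known number $\Lambda=e^K$, *independent of $n$*, with these properties:

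- the volume $|\mathcal C|$ is at most $\Lambda$;
- for $k<k_0$, the density $m_{T_k}(y)$ has an estimator of size $\Lambda$ and work $K$, and it is at least $1/\Lambda$ for almost every $y\in\mathcal C$;
- for $k\le n$, the difference $m_{T_k}(y)-\tilde m_{T_k}(y)$ has an estimator of size $\Lambda\vartheta^2$ and work $Kn$.

The last property uses Lemma 4.3(3) and $T_{k+1}-T_{2n}\ge(n-1)h$.

Fix $n=\lceil96\log\Lambda/h_0\rceil$. Then $n\le K$, $(n-1)h\ge1$ and $\vartheta\le\Lambda^{-6}$. Define
$$f_k=m_{T_k}+\frac{1-\vartheta}{\vartheta}\,(m_{T_k}-\tilde m_{T_k})\quad(k\le n),\qquad f_k=m_{T_k}\quad(n<k<k_0).$$
Almost everywhere on $\mathcal C$, we have $f_k\in[\frac1{2\Lambda},2\Lambda]$, and $f_k$ has an estimator of size $2\Lambda$. By Lemma 2.4(1), a coin of probability $f_k(y)/(4\Lambda)$ takes work $K\Lambda^4$.

*Part 2: The main branch.* With probability $\vartheta$, report failure at once. Otherwise run the linear SDE with drift $\beta$ exactly, from the point $0$ at time $T_{2n}$. Return its position at time $T$ if it lies in $\mathcal C$ at one or more of the times $T_n,\dots,T_0$. If not, report failure.

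This takes work $K$. Decomposing according to the last visit to $\mathcal C$, we see that it simulates
$$\mathcal M=(1-\vartheta)\sum_{k\le n}(\mathbf 1_{\mathcal C}\,\tilde m_{T_k})\,Q_k .$$
By (7.1), the probability of avoiding $\mathcal C$ at the last $k+1$ grid times is at most $K(1-h/2)^{2k}$. The failure probability therefore lies in $[\vartheta,K\vartheta]$.

The same decomposition applies to $m_T$. Put $\alpha_k=\vartheta$ for $k\le n$, and $\alpha_k=1$ for $k>n$. Then
$$\mathcal R:=m_T-\mathcal M=\sum_{k<k_0}\alpha_k\,(\mathbf 1_{\mathcal C}f_k\,dy)\,Q_k+m_{s_0}Q_{k_0}.$$
The last term is absent if $k_0=\infty$, since then $\mathcal C$ is visited almost surely. Thus $\mathcal R$ is a positive measure, and its mass is the failure probability.

*Part 3: The residual.* Let $Z=\vartheta^{-1}\sum_{k\ge0}\alpha_k\varrho^{-k}$. Since $\varrho^{-n}\le\vartheta$, we have $Z\le K$. One trial consists of three steps.

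1. Draw $k$ with probability $\alpha_k\varrho^{-k}/(\vartheta Z)$. Its mean is at most $K$. Fail if $k>k_0$.
2. If $k<k_0$, draw $y$ uniformly in $\mathcal C$ and keep it with probability $f_k(y)/(4\Lambda)$. If $k=k_0$, draw $y\sim m_{s_0}$ and keep it with probability $1/(4\Lambda|\mathcal C|)$. The latter is at most $1$, because $\Lambda|\mathcal C|\ge m_T(\mathcal C)\ge\frac12$.
3. If $y$ was kept, apply Lemma 7.1 from $y$.

A trial has work $K\Lambda^4$ and simulates $\mathcal R/(4\vartheta Z\Lambda|\mathcal C|K_1)$. As the mass of $\mathcal R$ is at least $\vartheta$, a trial succeeds with probability at least $1/(K\Lambda^2)$. Repeating trials until one succeeds therefore draws from the normalization of $\mathcal R$ with work $K\Lambda^6$.

*Part 4: Conclusion.* Run the main branch, and on failure draw from the normalized residual. The output has law $\mathcal M+\mathcal R=m_T$. The work is at most $K+K\vartheta\Lambda^6\le K$. ∎

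**Proof of Theorem 3.2.** The process $X$ is Markov, with marginals $\mu_t$ and transition kernels $P_{s,t}$. Draw $X_{t_1}$ by Proposition 7.2 with the original start.

Given $X_{t_j}=x$, draw $X_{t_{j+1}}$ by Proposition 7.2 with the start $(t_j,\delta_x)$. For this step, use $\kappa+|x|$ in place of $\kappa$ throughout. This preserves H.1 and does not change $\beta$. The conditional work is at most a fixed power of $S+|x|$. By Lemma 2.2(1), its mean under $\mu_{t_j}$ is at most $K$. Summing over $j$ gives the theorem. ∎

## Appendix

### A.1 Proofs of Proposition 2.1 and Lemma 2.2

*Proposition 2.1.* Well-posedness for Lipschitz kernels is classical [28]. Apply H.1(2) to two synchronously coupled solutions and an independent copy of the pair. This gives
$$\tfrac d{dt}\mathbb E|X_t-X'_t|^2\le-2\,\mathbb E|X_t-X_t'|^2 .$$
The contraction follows, and with it the existence and uniqueness of $\mu^*$. Taking $x'=y'=0$ in H.1(2) gives
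$$\tfrac d{dt}\mathbb E|X_t|^2\le-\mathbb E|X_t|^2+\kappa^2+d,$$
which yields the moment bounds. ∎

*Lemma 2.2.* (1) This follows from $z\cdot\nabla a\,z\le-|z|^2$, the bound $|a(t,0)|\le K$, and Itô's formula for the solution started at $0$.

(2) The Bismut–Elworthy–Li formula [13] states that
$$\nabla P^a_{s,t}g(x)=\frac1{t-s}\,\mathbb E\Big[g(X^a_{s,t}(x))\int_s^tJ^a_{s,r}(x)^\top dW_r\Big].$$
It gives $|\nabla P^a_{s,t}g|\le(t-s)^{-1/2}|g|_\infty$. Use this bound on the second half of $[s,t]$, and the bound on $J^a$ on the first half.

(3) Subtracting $W$ turns both SDEs into random ODEs. Let $Y_r=X^{a'}_{s,r}(x)$. The nonlinear variation of constants formula gives, for almost every $r$,
$$\tfrac d{dr}X^a_{r,t}(Y_r)=J^a_{r,t}(Y_r)\,(a'-a)(r,Y_r).$$
Compose with a $C^1$ function $g$ with bounded gradient, integrate in $r$, and take expectations. Since the flow after time $r$ is independent of $Y_r$, this gives (2.2). By the formula in (2), the identity is preserved under bounded pointwise limits. It therefore extends to bounded measurable $g$.

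Integrating (2.2) against $m_s^{a'}$ and letting $s\downarrow s_0$ gives (2.3). If $s_0=-\infty$, the boundary term $(m^a_s-m^{a'}_s)(P^a_{s,t}g)$ tends to $0$ by (1) and (2). ∎

### A.2 Proof of Proposition 2.5

Let $\mathbf b_i(\mathbf x)=\frac1N\sum_jb(x_i,x_j)$. The field $\mathbf b$ on $\mathbb R^{Nd}$ is $2\kappa$-Lipschitz. Summing H.1(2) over pairs gives
$$(\mathbf x-\mathbf x')\cdot(\mathbf b(\mathbf x)-\mathbf b(\mathbf x'))\le-|\mathbf x-\mathbf x'|^2 .$$
Hence $\mathbf x\mapsto\mathbf x+\Delta\mathbf b(\mathbf x)$ is $(1-\Delta/2)$-Lipschitz for $\Delta\le1/(4\kappa^2)$.

Let $\mathbf X$ consist of $N$ independent solutions of (2.1) started from copies of $\xi$. Run the Euler scheme for $\mathbf b$ with step $\Delta$, using the same initial values and noises. For $r\in[k\Delta,(k+1)\Delta]$, independence and Proposition 2.1 give
$$\|\beta(r,X_r^i)-\mathbf b_i(\mathbf X_{k\Delta})\|_2\le K(N^{-1/2}+\Delta^{1/2}).$$
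The $L^2$ error $\epsilon_k$ of one particle therefore satisfies
$$\epsilon_{k+1}\le(1-\Delta/2)\epsilon_k+K\Delta(N^{-1/2}+\Delta^{1/2}).$$
Thus $\epsilon_k\le K(N^{-1/2}+\Delta^{1/2})$ for all $k$.

Run the scheme, with equal steps of length at most $\Delta$, up to time $\min(t,\tau)$. In the stationary case, run it up to time $\tau$. By Proposition 2.1, stopping at $\tau$ adds an error of at most $Ke^{-\tau}$.

Return the first particle if its norm is at most $r_1$, and return $0$ otherwise. This truncation adds at most $K/r_1$ to the $\mathcal W_1$ error. We can choose $N$, $\Delta^{-1}$, $\tau$ and $r_1$ at most $K_\delta$ so that the total error is at most $\delta/\kappa$. Let $\nu_t$ be the law of the output. ∎

### A.3 Proof of Proposition 2.6

Shift time so that $s=0$, and put $\varepsilon=1/(100d)$. We impose finitely many conditions of the form $h_0\le1/K$, starting with $2\kappa^2h_0\le\varepsilon$.

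*Part 1: Centring.* Let $\theta$ be the Euler polygon for $\dot\theta=b(\theta,0)$ with $\theta_0=x$ and mesh $1/(2\kappa^2w(x))$. It takes work $Kw(x)$ to compute. On $[0,\ell]$ its speed is at most $e^{\kappa\ell}|b(x,0)|\le2\kappa w(x)$. Hence
$$|\dot\theta_r-b(\theta_r,0)|\le1,\qquad\tfrac12\le w(\theta_r)/w(x)\le2 .$$
The process $X^a_{0,r}(x)-\theta_r$ starts at $0$ and has drift $c(r,z)=a(r,\theta_r+z)-\dot\theta_r$. The oracle gives an unbiased $\hat c$ with
$$|\hat c(r,z)|\le B+\kappa|z|,\qquad B=6S^3 .$$
This bound does not depend on $x$.

*Part 2: The parametrix series.* Let $\varphi_r$ and $\psi_r$ be the centred Gaussian densities with covariances $rI$ and $rI/(1-\varepsilon)$. Take times $0=r_0<\dots<r_{n+1}=\ell$ and points $z_0=0,z_1,\dots,z_{n+1}=z$. Put
$$\Delta_j=r_{j+1}-r_j,\qquad\chi_j=\frac{z_{j+1}-z_j}{\sqrt{\Delta_j}},\qquad H=\sum_{j=0}^n|\chi_j|^2 .$$
Iterating (2.2) with $a'=\dot\theta$ expresses the density of $X^a_{0,\ell}(x)-\theta_\ell$ as
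$$p(z)=\sum_{n\ge0}\int\prod_{j=0}^n\varphi_{\Delta_j}(z_{j+1}-z_j)\prod_{j=1}^n\frac{c(r_j,z_j)\cdot\chi_j}{\sqrt{\Delta_j}}\;dz_1\cdots dz_n\,dr_1\cdots dr_n .\tag{A.1}$$
By Lemma 2.2(2), the $n$-th remainder is at most a constant times the total integral of the absolute value of the $n$-th integrand. The bounds below show that it tends to $0$.

Divide the $n$-th integrand by $\prod_j\psi_{\Delta_j}(z_{j+1}-z_j)$, and replace each $c$ by an independent $\hat c$. We use four inequalities:
$$\frac{\varphi_{\Delta_j}}{\psi_{\Delta_j}}\le2e^{-\varepsilon|\chi_j|^2/2},\qquad|z_j|^2\le\ell H,\qquad|\chi|e^{-\varepsilon|\chi|^2/4}\le\varepsilon^{-1/2},$$
$$(B+\kappa\sqrt{\ell H})\,e^{-\varepsilon H/8n}\le(B+1)\sqrt n\qquad(n\ge1).$$
They bound the quotient by
$$2^{n+1}\big((B+1)\sqrt{n/\varepsilon}\big)^n\,e^{-\varepsilon|z|^2/8\ell}\prod_{j=1}^n\Delta_j^{-1/2}.$$
The integral of the last product over the times is $(\pi\ell)^{n/2}/\Gamma(\frac n2+1)\le(2\pi e\ell/n)^{n/2}$.

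Draw the times from the corresponding Dirichlet law, and draw $z_1,\dots,z_n$ from the $\psi$-bridge from $0$ to $z$. For $h_0\le1/K$, the $n$-th term of $\rho(z):=p(z)/\psi_\ell(z)$ then has an estimator of size $2\cdot4^{-n}e^{-\varepsilon|z|^2/8\ell}$. Summing over $n$ gives an estimator $\hat\rho$ that makes at most one oracle call on average and satisfies
$$|\hat\rho(z)|\le4e^{-\varepsilon|z|^2/8\ell}.\tag{A.2}$$

For claim (3), keep $\theta$ fixed and differentiate with respect to $z_0$ at $0$. This inserts a factor $\chi_0/\sqrt{\Delta_0}$ in (A.1). The time integral becomes $\pi^{(n+1)/2}\ell^{(n-1)/2}/\Gamma(\frac{n+1}2)$, so the $n$-th term has size at most $K2^{-n}\ell^{-1/2}$. The remainder vanishes as before. Drawing $z\sim\psi_\ell$ and returning $Y=\theta_\ell+z$ with this weight proves (3).

*Part 3: A lower bound.* By Girsanov's theorem and Jensen's inequality, for almost every $z$,
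$$\log\frac{p(z)}{\varphi_\ell(z)}\ge\mathbb E\Big[\int_0^\ell c(r,W_r)\cdot\frac{z-W_r}{\ell-r}\,dr-\frac12\int_0^\ell|c(r,W_r)|^2dr\ \Big|\ W_\ell=z\Big].$$
Let $A=|z|+\sqrt{d\ell}$. Under the bridge law,
$$\|c(r,W_r)\|_2\le B+\kappa A,\qquad\Big\|\frac{z-W_r}{\ell-r}\Big\|_2\le\frac{|z|}\ell+\sqrt{\frac d{\ell-r}} .$$
The logarithm is thus at least $-2A(B+\kappa A)-\frac\ell2(B+\kappa A)^2$. For $h_0\le1/K$, this is at least $-\frac12-\varepsilon|z|^2/2\ell$. Since $\varphi_\ell/\psi_\ell\ge e^{-\varepsilon|z|^2/2\ell}$, we obtain
$$\rho(z)\ge\tfrac12e^{-\varepsilon|z|^2/\ell}\qquad\text{for almost every }z.\tag{A.3}$$
Claim (4) follows from (A.2) and (A.3), with $p^a_{0,\ell}(x,y)=(\rho\psi_\ell)(y-\theta_\ell)$.

*Part 4: Rejection.* Let $f=1$ or $f=w$, and put $F(z)=f(\theta_\ell+z)/f(\theta_\ell)$. Both $F(z)$ and $1/F(z)$ are at most $w(z)\le Ke^{\varepsilon|z|^2/8\ell}$. By (A.2) and (A.3), there is a known $K_2\le K$ such that
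$$|F\hat\rho|\le K_2,\qquad F\rho\ge K_2^{-1}e^{-2\varepsilon|z|^2/\ell}.$$

Propose $z\sim\psi_\ell$, and accept $\theta_\ell+z$ with probability $F(z)\rho(z)/(2K_2)$. By Lemma 2.4(1), this coin needs at most $Ke^{4\varepsilon|z|^2/\ell}$ runs on average. Moreover,
$$\int e^{4\varepsilon|z|^2/\ell}\,\psi_\ell(z)\,dz=\Big(1-\frac{8\varepsilon}{1-\varepsilon}\Big)^{-d/2}\le2 .$$
The acceptance rate is at least $1/K$, by Jensen's inequality. An accepted point has law $f(y)P^a_{0,\ell}(x,dy)/P^a_{0,\ell}f(x)$. This proves (1).

For (2), take $f=w$, draw $z\sim\psi_\ell$, and return $F(z)\hat\rho(z)\,w(\theta_\ell)/w(x)$. The bounds just obtained give its size and the lower bound on its mean. ∎
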